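# When does symmetrization give the independence property to high-breakdown scatter estimators?

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis based on two scatter matrices requires scatters that are diagonal whenever the components are independent. The usual way to obtain this independence property is to compute the scatter from pairwise differences. The argument behind this presumes a uniquely defined scatter, whereas the common high-breakdown estimators solve non-convex problems. This work asks whether symmetrization works for them. For the minimum covariance determinant and the minimum volume ellipsoid it does not: in every dimension $p\ge2$ and at every coverage level there are independent sources with smooth densities for which no solution is diagonal. For redescending S-estimators there is a dichotomy. If the weight function is not Lipschitz, the same failure occurs. If it is Lipschitz, as for Tukey's biweight, all solutions are diagonal for all sources once the dimension is large or the level is close to one.

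## 1. Introduction

In independent component analysis (ICA) one observes $x=\Omega z+\mu$, where $\Omega\in\mathbb R^{p\times p}$ is invertible and the source vector $z$ has independent components, and tries to recover the sources. One way to do this is invariant coordinate selection (ICS) [15], the joint diagonalization of two scatter matrices. For this purpose both scatters should have the *independence property*, that is, be diagonal at every vector with independent components [10].

Most robust scatters lack this property. The standard remedy is *symmetrization*, which applies the scatter to the difference of two independent copies of $x$ [9, 10, 13]. Heinonen and Virta [6] build their sparse and robust ICA method, SICS, on symmetrized M-estimators and tie its breakdown point to those of the two scatters. As M-estimators have low breakdown points, this invites the use of high-breakdown scatters such as the minimum covariance determinant (MCD). These are mentioned in [6, Section 2.3] as an alternative and set aside for their computational cost.

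There is, however, a question that comes before computation. The usual symmetrized M-estimators are unique under mild conditions [5]. The MCD, the minimum volume ellipsoid (MVE) [12] and S-estimators [4] need not be, and symmetry then shows only that their *set* of solutions is invariant under sign changes. Such a set could consist of two oppositely tilted ellipses. Can this happen for differences of independent sources?

The closest earlier work is the following. Roelant, Van Aelst and Croux [11] introduced symmetrized S-estimators, stated that they have the independence property, and proposed them for high-breakdown ICA. Nordhausen and Tyler [9] showed that the unsymmetrized MVE can be non-diagonal for skew sources, and recommended symmetrization. Tatsuoka and Tyler [14] proved uniqueness of S-functionals for certain symmetric distributions and gave symmetric unimodal distributions with a non-unique MVE. Cator and Lopuhaä [2, Section 2.1] discussed the MCD in ICA under an assumption of uniqueness. Non-uniqueness alone does not answer our question, since all of the solutions might be diagonal. As far as we know, the question has not been studied.

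The contributions of this paper are the following.

- We show that the symmetrized MCD and MVE lack the independence property in every dimension $p\ge 2$ and at every level. For $p=2$ and the usual levels, they can give independent sources correlations arbitrarily close to $\pm1/3$ and $\pm1/2$, respectively.
- We show that a symmetrized redescending S-estimator has the property in all large dimensions if its weight function is Lipschitz, and in no dimension $p\ge2$ otherwise. The positive result assumes no moments, densities or uniqueness.
- We give two situations, completely monotone kernels and unimodal sources, where no condition on the dimension or level is needed.

Section 2 defines the estimators, Section 3 presents the results and Section 4 discusses what remains open. The two longer proofs are in the appendices. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $t_+=\max(t,0)$, and $\mathbb E[X;\mathcal E]$ for the expectation of $X$ times the indicator of $\mathcal E$.

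## 2. Theoretical background

### 2.1. Symmetrized scatter matrices

A scatter matrix is a positive definite functional $S$ of the distribution of $x$ such that $S(Bx+b)=BS(x)B^\top$ for all invertible $B$ and all $b$. Throughout, $y=x-x'$, where $x'$ is an independent copy of $x$.

**Theorem 1** ([10]). *If $x$ has independent components and the scatter matrix $S$ is defined at $y$, then $S(y)$ is diagonal.*

Indeed, $Jy$ and $y$ have the same distribution for every diagonal matrix $J$ of signs, so $S(y)=JS(y)J$. This uses the fact that $S(y)$ is a single matrix.

ICS finds a matrix $B$ for which $B^\top S_1(x)B$ and $B^\top S_2(x)B$ are diagonal. If $B^\top x$ equals the sources up to order, scale and location, then $S_1(z)$ and $S_2(z)$ are both diagonal. One non-diagonal scatter therefore prevents the recovery of the full source vector, whatever the other scatter is.

### 2.2. Symmetrized high-breakdown estimators

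As in [6], the centre of the differences is fixed at zero. Scalar multiples of a scatter are irrelevant in ICS, so we work with the set $\mathcal A$ of positive definite $p\times p$ matrices of determinant one. Let
$$Q_A=y^\top Ay,\qquad G_A(t)=\mathbb P(Q_A\le t),$$
and fix a *level* $\gamma\in(0,1)$. Each estimator minimizes a criterion $\sigma_\gamma(A)$ over $\mathcal A$. We call $V=A^{-1}$ a *solution* if $A$ is a minimizer. Its *correlations* are the numbers $v_{ij}/(v_{ii}v_{jj})^{1/2}$, $i\ne j$.

For the MCD, the criterion is
$$\sigma_\gamma(A)=\min\{\mathbb E[\varphi Q_A]:0\le\varphi\le1,\ \mathbb E\varphi=\gamma\}=\int_0^\infty\{\gamma-G_A(t)\}_+\,dt.$$
By the arithmetic–geometric mean inequality, the solutions are proportional to the trimmed matrices $\mathbb E[\varphi yy^\top]$ of smallest determinant. For an S-estimator with loss $\rho=1-K$, the criterion is
$$\sigma_\gamma(A)=\inf\{t>0:\mathbb E K(Q_A/t)\ge\gamma\},$$
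where the *kernel* $K$ is non-increasing with $K(0)=K(0+)=1$ and $K(\infty)=0$. The MVE is obtained when $K$ is the indicator of $[0,1]$. The asymptotic breakdown point of symmetrized S-estimators is $\min(\sqrt\gamma,1-\sqrt\gamma)$, so $\gamma=1/4$ is the most robust choice [3, 11].

**Definition 1.** An S-estimator is *redescending* if $K(s)=\int_s^\infty w(t)\,dt$, where the *weight function* $w$ is non-increasing, right-continuous, Lipschitz near zero, positive on $[0,1)$ and zero on $[1,\infty)$.

The kernels $K(s)=(1-s)_+^\nu$, $\nu\ge1$, are of this type. Here $\nu=1$ is the truncated squared loss and $\nu=3$ is Tukey's biweight.

We always assume that
$$\mathbb P(e^\top y=0)<\gamma\quad\text{for all unit vectors } e.\tag{1}$$
This excludes exact fits, and holds whenever $x$ has a density.

**Lemma 1.** *Under (1), $\sigma_\gamma$ is continuous and $\|A\|_2\le C\sigma_\gamma(A)$ for a constant $C$ not depending on $A$. In particular, its sublevel sets in $\mathcal A$ are compact and solutions exist.*

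**Proof.** The criteria are finite, positively homogeneous and monotone in the Loewner order, which gives continuity. By compactness of the sphere and Fatou's lemma, there are $h>0$ and $\gamma'<\gamma$ with $\mathbb P(|e^\top y|\le h)\le\gamma'$ for all unit $e$. Taking $e$ to be a leading eigenvector of $A$ gives $G_A(h^2\|A\|_2)\le\gamma'$. Hence the MCD criterion is at least $(\gamma-\gamma')h^2\|A\|_2$. For S-estimators the bound follows from $\mathbb EK(Q_A/t)\le\gamma'+K(h^2\|A\|_2/t)$. ∎

**Definition 2.** An estimator has the *independence property at $(p,\gamma)$* if all its solutions are diagonal for every $x\in\mathbb R^p$ that has independent components and satisfies (1).

The sample estimators are obtained from the empirical distribution of all $n^2$ pairwise differences. By Fubini's theorem, the sample version of $G_A(t)$ differs from $G_A(t)$ by at most twice the largest error made by the empirical distribution of $x$ on an ellipsoid. This error tends to zero almost surely, as ellipsoids form a Vapnik–Chervonenkis class. Since $\mathbb EK(Q_A/t)$ is an average of values of $G_A$, for each small $\eta>0$ the sample criteria almost surely satisfy
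$$\sigma_{\gamma-\eta}(A)\le\sigma_{n,\gamma}(A)\le\sigma_{\gamma+\eta}(A)\quad\text{for all }A\in\mathcal A,\tag{2}$$
once $n$ is large enough.

## 3. The independence property of high-breakdown scatters

### 3.1. An example with coin tosses

We begin with a case where the symmetrized MCD can be computed exactly.

**Theorem 2.** *Let $z_j\sim\mathrm{Bernoulli}(\pi_j)$, $j=1,\dots,p$, be independent, where $p\ge2$ and $0<\pi_j<1$. Put*
$$q_j=2\pi_j(1-\pi_j),\qquad \Sigma=\operatorname{diag}(q_1,\dots,q_p),\qquad \beta=2^{1-p}q_1\cdots q_p.$$
*At level $1-\beta$, the solutions of the symmetrized MCD are, up to a scalar factor, precisely the matrices*
$$\Sigma-\beta\xi\xi^\top,\qquad \xi\in\{-1,1\}^p.$$

**Proof.** Each $y_j$ takes the values $\pm1$ with probability $q_j/2$ each and is otherwise zero. By independence, a hyperplane has mass at most $\max_j(1-q_j)<1-\beta$, so (1) holds.

Trimming mass $\beta$ from $\mathbb E[yy^\top]=\Sigma$ leaves a convex combination of the matrices $\Sigma-\beta\xi\xi^\top$ with $\xi\in\{-1,0,1\}^p$. These are positive definite because $\beta\sum_jq_j^{-1}\le p4^{1-p}<1$, and
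$$\det(\Sigma-\beta\xi\xi^\top)=\det(\Sigma)\Big(1-\beta\sum_j\xi_j^2/q_j\Big).$$
This is smallest exactly at the corners $\xi\in\{-1,1\}^p$. By strict concavity of $\ln\det$, every other convex combination has a larger determinant. Finally, each pair of corners $\pm\xi$ has mass $\beta$ and can be trimmed. ∎

No solution has a single zero entry. For two fair coins the level is $7/8$ and the correlation is $\pm1/3$.

To see the effect on ICS, let $S_1$ be one of the solutions and let $S_2=\operatorname{Cov}(z)=\Sigma/2$. The largest eigenvalue of $S_1^{-1}S_2$ is simple, with eigenvector $\Sigma^{-1}\xi$. The first invariant coordinate, which is also the target of one-component SICS as its penalty vanishes, is therefore $\sum_j\pm z_j/q_j$. It mixes all the sources. In contrast, the non-robust FOBI method [1] separates them whenever the $q_j$ are distinct, as their kurtoses are $2/q_j-3$.

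### 3.2. Failure in every dimension and at every level

The next theorem shows that the failure depends neither on discreteness nor on the particular level. It is proven in Appendix A.

**Theorem 3.** *Consider the symmetrized MCD, the symmetrized MVE, or a symmetrized redescending S-estimator whose weight function is not Lipschitz on $[0,\infty)$. For every $p\ge2$ and $\gamma\in(0,1)$ there exist $r>0$ and independent sources $z_1,\dots,z_p$, with compactly supported $C^\infty$ densities, such that:*

*(i) every solution has a correlation larger than $r$ in absolute value;*

*(ii) almost surely, the same holds for every sample solution for all large $n$.*

*If $p=2$ and $\gamma<7/8$, then $r$ can be taken to be any positive number below $1/3$ for the MCD and below $1/2$ for the MVE.*

This does not contradict Theorem 1. It shows that at these distributions no affine equivariant rule can select a solution, so the estimator does not define a scatter matrix there. By part (ii), the problem is not removed by more data or by any way of choosing among tied minimizers.

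### 3.3. Lipschitz weight functions

For Lipschitz weights the conclusion is reversed in high dimensions, uniformly over all source distributions.

**Theorem 4.** *Consider a symmetrized redescending S-estimator whose weight function $w$ is Lipschitz on $[0,\infty)$. For every $\gamma_0\in(0,1)$ there is $\varepsilon_0=\varepsilon_0(w,\gamma_0)>0$ such that the following holds whenever*
$$\gamma\ge\gamma_0\qquad\text{and}\qquad\frac{1-\gamma}{p}\le\varepsilon_0.$$
*If $x$ satisfies (1) and $x_1$ is independent of $(x_2,\dots,x_p)$, then every solution has $v_{1j}=0$ for $j=2,\dots,p$.*

The entries are exactly zero, not merely small for large $p$. Applying Theorem 4 to each coordinate and combining it with Theorem 3 gives the dichotomy.

**Corollary 1.** *For a symmetrized redescending S-estimator, the following are equivalent.*

*(a) The weight function is Lipschitz.*

*(b) The independence property holds at some $(p,\gamma)$ with $p\ge2$.*

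*(c) For every $\gamma$, it holds for all sufficiently large $p$.*

*(d) For all $\gamma$ sufficiently close to one, it holds for every $p$.*

*For $K(s)=(1-s)_+^\nu$, these conditions hold if and only if $\nu\ge2$.*

The positive result also carries over to samples. Suppose that $x$ has a density. Then $t\mapsto\mathbb EK(Q_A/t)$ is strictly increasing where it is positive, so $\sigma_\gamma(A)$ is continuous in $\gamma$. By (2) and Lemma 1, almost surely the sample solutions eventually stay in a compact set and all their limit points are solutions. Thus, where the independence property holds, their correlations tend to zero for independent sources.

Theorem 4 is proven in Appendix B, and we summarize the technique here. Write $y=(y_1,y_*^\top)^\top$ and complete the square:
$$Q_A=(Y+c)^2+s,\qquad Y=a_{11}^{1/2}y_1,\quad c=a_{11}^{-1/2}\sum_{j\ge2}a_{1j}y_j,\quad s=y_*^\top A_*y_*,\tag{3}$$
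where $A_*$ is the Schur complement of $a_{11}$. The *untilted* form $Y^2+s$ has the same determinant as $Q_A$, and $Y$ is independent of $(c,s)$. The conclusion of the theorem says that the linear form $c$ vanishes.

The variable $Y$ is more than symmetric: being a difference of two independent copies, it has a non-negative characteristic function $\chi$. If $k(t)=\int\cos(\omega t)g(\omega)\,d\omega$ with $g$ integrable and positive almost everywhere, then for every real $t\neq0$,
$$\mathbb Ek(Y+t)=\int\cos(\omega t)\chi(\omega)g(\omega)\,d\omega<\mathbb Ek(Y).\tag{4}$$
This applies to mixtures of Gaussian functions and to the triangle functions $(b-|t|)_+$. It does not apply to the biweight, for which untilting can be harmful when $s$ is close to one. The proof uses global optimality to show that $Y$ is, with high probability, either very small or very large. The estimating equations then show that the gain from untilting exceeds the harm.

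### 3.4. Two cases without conditions on the dimension

In two situations untilting always helps. The second uses the unimodality of differences, as was done for regression in [8].

**Theorem 5.** *Let $x$ satisfy (1), with $x_1$ independent of $(x_2,\dots,x_p)$. For any $p$ and $\gamma$, every solution has $v_{1j}=0$, $j\ge2$, in each of the following cases.*

*(i) The estimator is a symmetrized S-estimator with $K(s)=\int e^{-ts}\,m(dt)$ for a probability measure $m$ on $(0,\infty)$.*

*(ii) The estimator is the symmetrized MCD or a symmetrized redescending S-estimator, $x$ has a density, and $x_1$ is unimodal.*

**Proof.** Let $A$ be a minimizer, and suppose that the linear form $c$ in (3) is non-zero. For S-estimators, rescale $A$ so that $\mathbb EK(Q_A)=\gamma$. In each case we show that the untilted form has a smaller criterion, which is a contradiction.

(i) Apply (4) to $k(t)=K(s+t^2)$, conditionally on $(c,s)$. Since $\mathbb P(c\ne0)>0$ by (1), we obtain $\mathbb EK(Y^2+s)>\gamma$.

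(ii) The difference of two independent copies of a unimodal variable is symmetric and unimodal [7]. Hence, for fixed $c$,
$$d(u):=\mathbb P(|Y|\le u)-\mathbb P(|Y+c|\le u)\ge0,\qquad u\ge0.$$
For $c\ne0$, (4) applied to the triangle function gives $\int_0^bd(u)\,du>0$ for every $b>0$. Moreover, $c\neq 0$ almost surely. Consequently, the distribution function $G_0$ of $Y^2+s$ satisfies $G_0\ge G_A$, with strict inequality on a subset of $(0,t_0)$ of positive measure whenever $G_A(t_0)>0$. For the MCD, choose $t_0$ with $0<G_A(t_0)<\gamma$. For S-estimators, choose $t_0=1$ and use $\mathbb EK(Q_A)=\int_0^1G_A(t)w(t)\,dt$. ∎

## 4. Discussion

The results give some guidance on choosing a high-breakdown scatter for ICS or SICS. The symmetrized MCD is diagonal for unimodal sources with densities. Simulations with normal, Laplace, uniform or gamma sources, such as those used in [6], therefore cannot reveal its failure. The counterexamples have clustered sources, which are a main object of interest in ICS. A kernel such as $K(s)=1/(1+s)$ avoids the problem for all sources by Theorem 5(i). Identifying the sources requires in addition distinct ICS eigenvalues, which is a separate matter.

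The constant $\varepsilon_0$ in Theorem 4 is not explicit, and tracking it through the proof would give a very small value. Some condition on $(p,\gamma)$ is necessary. Indeed, the strict inequality (A.1) below survives uniformly small changes of the kernel, and $(1-s)_+$ is a uniform limit of kernels with $C^\infty$ weights. So at every given $(p,\gamma)$, some smooth redescending S-estimator lacks the independence property. We have not been able to decide whether Tukey's biweight has it in low dimensions at $\gamma=1/4$.

## Appendix A. Proof of Theorem 3

We say that a set $\mathcal C\subset\mathcal A$ is *excluded at level $\gamma$* if there are $\gamma_-<\gamma<\gamma_+$ such that
$$\inf_{A\in\mathcal C}\sigma_{\gamma_-}(A)>\inf_{A\in\mathcal A}\sigma_{\gamma_+}(A).\tag{A.1}$$
The criteria increase with the level, so $\gamma_\pm$ may be moved closer to $\gamma$. An excluded set contains no minimizer. By (2), almost surely it contains no sample minimizer for large $n$.

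Let $\mathcal C_r$ be the set of $A\in\mathcal A$ for which all correlations of $A^{-1}$ lie in $[-r,r]$. Thus $\mathcal C_0$ consists of the diagonal matrices. If $A\in\mathcal C_r$, $pr<1$, and $D$ is the diagonal part of $A^{-1}$, then $(1-pr)D\preceq A^{-1}\preceq(1+pr)D$. Therefore
$$\sigma_{\gamma_-}(A)\ge\frac{1-pr}{1+pr}\inf_{\mathcal C_0}\sigma_{\gamma_-}.$$
So if $\mathcal C_0$ is excluded, then $\mathcal C_r$ is excluded for some $r>0$.

The first lemma reduces the theorem to discrete sources and high levels. The other two supply such sources.

**Lemma 2.** *Consider the MCD, the MVE or a redescending S-estimator. Suppose that $\mathcal C$ is excluded at level $\gamma'$ for independent, finitely supported sources satisfying (1) at that level. Then, for every $\gamma\le\gamma'$, it is excluded at level $\gamma$ for some independent sources with compactly supported $C^\infty$ densities.*

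**Proof.** Take $\gamma_-<\gamma_1<\gamma'<\gamma_2<\gamma_+$ such that (A.1) holds and (1) holds at $\gamma_-$.

*Step 1: smoothing.* Add to the sources independent noises with smooth densities, supported so close to zero that the new difference $\tilde y$ satisfies $\|\tilde y-y\|\le\eta$. By Lemma 1,
$$|\tilde Q_A^{1/2}-Q_A^{1/2}|\le\eta\|A\|_2^{1/2}\le C\eta\,\sigma_{\gamma_-}(A)^{1/2}.$$
For small $\eta$ it follows that, for all $A\in\mathcal A$,
$$\tilde\sigma_{\gamma_1}(A)\ge(1-C\eta)^2\sigma_{\gamma_-}(A),\qquad\tilde\sigma_{\gamma_2}(A)\le(1+C\eta)^2\sigma_{\gamma_+}(A).$$
For the MVE this is immediate, and for the MCD it is Minkowski's inequality. For a redescending S-estimator, $u\mapsto K(u^2)$ is $2w(0)$-Lipschitz. Hence $\mathbb EK(Q_A/t)$ changes by at most $2w(0)C\eta$ at the points $t=\sigma_{\gamma_\pm}(A)$, where it equalled $\gamma_\pm$, and the two bounds follow. Thus $\inf_{\mathcal C}\tilde\sigma_{\gamma_1}>\inf_{\mathcal A}\tilde\sigma_{\gamma_2}$ for small $\eta$. Fix such an $\eta$ and drop the tildes.

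*Step 2: lowering the level.* Let $\alpha=\gamma/\gamma'$. With probability $1-\sqrt\alpha$, independently of everything else, replace the first source by a variable whose density is smooth, compactly supported and bounded by $1/L$. With probability $\alpha$ neither of the two copies is replaced. Otherwise the difference has a density bounded by a constant times $1/L$. Since all ellipsoids $\{Q_A\le t\}$, $A\in\mathcal A$, have the same volume,
$$0\le\tilde G_A(t)-\alpha G_A(t)\le Ct^{p/2}/L.$$
Choose $\kappa>0$ with $\gamma_3:=\gamma_1+2\kappa<\gamma'$. Given $T>0$, choose $L$ so large that the right-hand side is at most $\alpha\kappa$ for $t\le T$.

For the MVE and the S-estimators, $\mathbb EK(Q_A/t)$ is an average of values of $G_A$ on $[0,t]$. Hence
$$\tilde\sigma_{\alpha\gamma_2}(A)\le\sigma_{\gamma_2}(A),\qquad\tilde\sigma_{\alpha\gamma_3}(A)\ge\min\{\sigma_{\gamma_1}(A),T\}.$$
For the MCD we have $\tilde\sigma_{\alpha\gamma_2}(A)\le\alpha\sigma_{\gamma_2}(A)$ and
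$$\tilde\sigma_{\alpha\gamma_3}(A)\ge\alpha\int_0^T\{\gamma_1+\kappa-G_A(t)\}_+\,dt\ge\alpha\min\{\sigma_{\gamma_1}(A),\kappa T\},$$
as is seen by separating the cases $G_A(T)\ge\gamma_1$ and $G_A(T)<\gamma_1$. Since $\alpha\gamma_3<\gamma<\alpha\gamma_2$, a large $T$ gives the claim. ∎

**Lemma 3.** *For the MCD and the MVE, there are levels arbitrarily close to one at which $\mathcal C_0$ is excluded for some independent Bernoulli sources satisfying (1). For two fair coins, $\mathcal C_r$ is excluded for the MCD at level $7/8$ if $r<1/3$, and for the MVE at all levels in $(3/4,7/8)$ if $r<1/2$.*

**Proof.** We use the notation of Theorem 2. For the MCD, let $\gamma=1-\beta$ and let $\mathcal C$ be any closed set containing no minimizer. By Lemma 1, $\inf_{\mathcal C}\sigma_\gamma>\inf_{\mathcal A}\sigma_\gamma$. Moreover,
$$|\sigma_{\gamma\pm\eta}(A)-\sigma_\gamma(A)|\le\eta p\|A\|_2\le C\eta\,\sigma_\gamma(A),$$
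so $\mathcal C$ is excluded. Both claims now follow from Theorem 2, since $\beta\to0$ as the $\pi_j$ tend to zero.

For the MVE, let $q=q_1\cdots q_p$ be the total mass of the corners, and take any level in $(1-q,1-q/2)$. Condition (1) holds because $1-q_j\le1-q$. For $D\in\mathcal C_0$, every corner has $Q_D=\operatorname{tr}D$, so the criterion is at least $\operatorname{tr}D\ge p$. Now let
$$A_t=(1-t^2)^{-1/p}\{I_p+t(e_1e_2^\top+e_2e_1^\top)\}\in\mathcal A.\tag{A.2}$$
For $0<t\le1/4$ we have $Q_{A_t}\le(1-t^2)^{-1/p}(p-2t)$, except at the corners with $y_1y_2=1$, which have mass $q/2$. This bound is below $p$ for small $t$, so $\mathcal C_0$ is excluded. The levels approach one as the $\pi_j$ tend to zero.

For two fair coins and any level in $(3/4,7/8)$, a centred ellipse has enough mass exactly when it omits nothing or only one pair of opposite corners. The criterion is thus the same at all these levels. When a pair is omitted, the other six non-zero points are the vertices of a linear image of a regular hexagon. The smallest ellipse containing them is therefore the one through all six, $y_1^2+y_2^2\mp y_1y_2\le1$. It has correlation $\pm1/2$, and Lemma 1 gives the claim. ∎

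**Lemma 4.** *Consider a redescending S-estimator with $w$ not Lipschitz. For every $p\ge2$ and $\gamma<1$, the set $\mathcal C_0$ is excluded at some level $\gamma'>\gamma$ for independent, finitely supported sources satisfying (1) at that level.*

**Proof.** Let $s_0\in(0,1]$ be the smallest point having no neighbourhood on which $w$ is Lipschitz. Then $w$ is Lipschitz on $[0,s']$ for every $s'<s_0$. On the other hand, the ratios
$$\{K(s+h)+K(s-h)-2K(s)\}/h^2\tag{A.3}$$
are unbounded above when $s\pm h$ range over any neighbourhood of $s_0$. Otherwise $K(s)-Ms^2/2$ would be concave there for some $M$, and the non-increasing function $w=-K'$ would be Lipschitz there.

For $D=\operatorname{diag}(d_1,\dots,d_p)\in\mathcal C_0$, put
$$\Delta=\operatorname{tr}D-p=\sum_j(d_j-1-\ln d_j)\ge0.$$
If $\operatorname{tr}D\le2p^2$, then $\sum_j(d_j-1)^2\le C\Delta$. For such a $D$, let $m$ be a finite measure that is invariant under permutations of the coordinates, and on whose support $\|y\|^2$ and $y^\top Dy$ are at most $s'<s_0$. Taylor's formula gives
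$$\left|\int\{K(y^\top Dy)-K(\|y\|^2)\}\,dm+\Delta\int w(\|y\|^2)y_1^2\,dm\right|\le C\Delta\int\|y\|^4\,dm,\tag{A.4}$$
where $C$ depends only on $w$, $p$ and $s'$.

*Step 1: small coins.* Let the sources be uniform on $\{0,a\}$, and write $F_0(A)=\mathbb EK(Q_A)$. If $\operatorname{tr}D\le2p^2$ and $a$ is small, (A.4) gives
$$F_0(I_p)-F_0(D)\ge\{a^2w(pa^2)/2-Ca^4\}\Delta.$$
If $\operatorname{tr}D>2p^2$, then some $d_j>2p$. In this case $1-F_0(D)\ge\rho(2pa^2)/2$, which is asymptotic to $pw(0)a^2$ as $a\to0$, whereas $1-F_0(I_p)\le pw(0)a^2/2$. We can therefore fix $a$ with $a^2<s_0/(4p)$, and $\kappa>0$, such that $F_0(I_p)>\max(\gamma,1/2)$ and
$$F_0(D)\le F_0(I_p)-\kappa\min(\Delta,1)\quad\text{for all }D\in\mathcal C_0.\tag{A.5}$$

*Step 2: a rare third value.* For $s$ near $s_0$, let each source equal $(s/p)^{1/2}$ with probability $\eta$, and otherwise be as in Step 1. Write $F(A)=\mathbb EK(Q_A)$. The distribution of $y$ is a sum of three parts:

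- $(1-\eta)^{2p}$ times the distribution in Step 1;
- mass $m_0=\{\eta(1-\eta)\}^p$ spread evenly over the corners, where $y_j^2=s/p$ for all $j$;
- a permutation invariant remainder of mass at most $2p\eta$.

There are a neighbourhood $U$ of $s_0$ and a number $s_1<s_0$ such that, for all $s\in U$, every atom other than the corners has $\|y\|^2\le s_1$.

When $I_p$ is replaced by $D\in\mathcal C_0$, the contribution of the corners to $F$ cannot increase, because $K(s\operatorname{tr}D/p)\le K(s)$. The contribution of the remainder increases by at most $C\eta\min(\Delta,1)$. This follows from (A.4) when $\Delta$ is below a small constant, and from the bound on the mass otherwise. In view of (A.5), we can fix $\eta<1/2$ so small that, for all $s\in U$,
$$\max_{D\in\mathcal C_0}F(D)=F(I_p)>\max(\gamma,1/2).$$

*Step 3: tilting.* For $A_t$ in (A.2), $Q_{A_t}=\|y\|^2+2ty_1y_2+O(t^2)$. Since $K$ is Lipschitz, the last term affects $F$ by $O(t^2)$. Away from the corners, Taylor's formula applies and the terms linear in $t$ cancel by sign symmetry. At the corners, $y_1y_2=\pm s/p$ with equal probabilities. Hence, with $h=2ts/p$,
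$$F(A_t)-F(I_p)\ge\frac{m_0}{2}\{K(s+h)+K(s-h)-2K(s)\}-Ct^2,$$
uniformly in $s\in U$ and small $t$. As (A.3) is unbounded, the right-hand side is positive for some $s$ and $t$.

Choose $F(I_p)<\gamma_-<\gamma'<\gamma_+<F(A_t)$. Then $\sigma_{\gamma_-}(D)\ge1>\sigma_{\gamma_+}(A_t)$ for all $D\in\mathcal C_0$. Finally, all atoms of the sources have mass at most $1/2$. By independence, $y$ gives mass at most $1/2$ to every hyperplane, so (1) holds. ∎

Theorem 3 follows by applying Lemma 2 to the sources in Lemmas 3 and 4.

## Appendix B. Proof of Theorem 4

Let $M\ge1$ be a Lipschitz constant of $w$, and put $\delta=\{\gamma_0/(16M)\}^{1/2}$. All constants in this appendix depend only on $w$ and $\gamma_0$. We use repeatedly that $K$ is convex, $K\le w$ and $w(0)\ge1$.

The first result bounds the effect of untilting for fixed values of $c$ and $s$.

**Lemma 5.** *There are constants $b\ge2$ and $\tau_0,\kappa_1,C_1>0$ with the following property. Let $Y$ be the difference of two independent copies of a real random variable, and suppose that*
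$$m:=\mathbb P(|Y|\le\delta)\ge\gamma_0/2,\qquad\tau:=\mathbb P(\delta<|Y|\le b+1)\le\tau_0.$$
*Put $v=\mathbb E[Y^2;|Y|\le\delta]$. Then, for all $s\ge0$ and $c\in\mathbb R$,*
$$D(s,c):=\mathbb E\big[K(s+Y^2)-K(s+(Y+c)^2)\big]\ge\{\kappa_1w(s)-C_1v\}\min\{c^2,w(s)\}.$$

**Proof.** Both sides vanish for $s\ge1$, so let $s<1$. Put $H=K(s)-K(s+c^2)$. Convexity and the Lipschitz condition give, respectively,
$$H\ge K(s)\min(c^2,1),\qquad H\ge\frac{w(s)}{2M}\min\{c^2,w(s)\}.\tag{B.1}$$
Let $N=\lceil8/\gamma_0\rceil$, $\kappa=\gamma_0/(24N^2)$ and $b=1/\kappa$. We show that, for a small enough $\tau_0$,
$$D(s,c)\ge\kappa H-w(s)v\quad\text{for all }c,\tag{B.2}$$
$$D(s,c)\ge\kappa H-3Mc^2v\quad\text{for }|c|\le b.\tag{B.3}$$
These and (B.1) prove the lemma, since $w(s)\le w(0)\min\{c^2,w(s)\}$ when $|c|>b$.

*The case $|c|\le b$.* Split $D=D_{\rm in}+D_{\rm out}$ according to whether $|Y|\le\delta$ or $\delta<|Y|\le b+1$. Larger values of $|Y|$ contribute nothing. As $Y$ is symmetric, we may average over $\pm Y$, and Taylor's formula gives
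$$\tfrac12\{K(s+(Y+c)^2)+K(s+(Y-c)^2)\}\le K(s+Y^2+c^2)+2MY^2c^2.\tag{B.4}$$
Also, $K(s+Y^2)-K(s+Y^2+c^2)\ge H-MY^2c^2$. Hence
$$D_{\rm in}\ge mH-3Mc^2v.$$
Alternatively, we have $K(s+Y^2)\ge K(s)-w(s)Y^2$, while $K(s)-K(s+(Y+c)^2)$ is non-negative and is at least $H$ when $Yc\ge0$. Hence also
$$D_{\rm in}\ge mH/2-w(s)v.$$

For $D_{\rm out}$ there are three possibilities.

- If $|c|>\delta/2$, then $D_{\rm out}\ge-\tau K(s)\ge-4\tau H/\delta^2$ by (B.1).
- If $|c|\le\delta/2$ and $s\ge1-\delta^2/4$, then $D_{\rm out}=0$.
- If $|c|\le\delta/2$ and $s<1-\delta^2/4$, then $D_{\rm out}\ge-2M(b+1)^2\tau c^2$ by (B.4), and $c^2\le H/K(1-\delta^2/4)$ by (B.1).

Thus $D_{\rm out}\ge-\gamma_0H/8$ if $\tau_0$ is small enough. Since $m/2\ge\gamma_0/4$ and $\kappa\le\gamma_0/8$, both (B.2) and (B.3) follow.

*The case $|c|>b$.* Now $H=K(s)$. Let $f(t)=\mathbb E(1-|Y+t|/b)_+$, so that $\gamma_0/4\le f(0)\le m+\tau$. The integral representation in (4) and the inequality $1-\cos(ku)\le k^2(1-\cos u)$ give
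$$f(0)-f(kc)\le k^2\{f(0)-f(c)\},\qquad k=1,2,\dots.$$
Since $\sum_{k\in\mathbb Z}(1-|t+kc|/b)_+\le1$ for every $t$, we have $\sum_kf(kc)\le1$. So some $k\in\{1,\dots,N\}$ has $f(kc)\le\gamma_0/8$, and therefore
$$f(0)-f(c)\ge\gamma_0/(8N^2)=3\kappa.$$
Taking $\tau_0\le\kappa$, we obtain
$$\mathbb P(|Y+c|<1)\le f(c)+1/b\le m+\tau-2\kappa\le m-\kappa.$$
Consequently $D(s,c)\ge mK(s)-w(s)v-(m-\kappa)K(s)$, which is (B.2). ∎

**Proof of Theorem 4.** Suppose that the theorem is false. Then there is a sequence of dimensions, levels $\gamma\ge\gamma_0$, distributions and minimizers $A$ along which $\varepsilon:=(1-\gamma)/p\to0$ and the linear form $c$ in (3) is non-zero. The symbol $o(1)$ refers to this sequence.

*Step 1: consequences of optimality.* Write $F(A')=\mathbb EK(Q_{A'})$. Rescale $A$ so that $\sigma_\gamma(A)=1$, and put $Q=Q_A$. Then $F(A)=\gamma$, and $F(A')\le\gamma$ whenever $\det A'=\det A$.

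If $\det A'\le\det A$, let $t=(\det A/\det A')^{1/p}\ge1$. Concavity of $\rho$ gives $1-\gamma\le1-F(tA')\le t\{1-F(A')\}$. Using $1-1/t\le\ln t$, we get
$$F(A')\le\gamma+\varepsilon\ln(\det A/\det A').\tag{B.5}$$

The function $F$ is continuously differentiable because $w$ is continuous with bounded support. The Lagrange condition reads $\mathbb E[w(Q)yy^\top]=\lambda A^{-1}$, where
$$p\lambda=\mathbb E[w(Q)Q]\le\mathbb E\rho(Q)=1-\gamma.$$
If $\lambda=0$, then $\mathbb P(0<Q<1)=0$ and $\gamma=\mathbb P(y=0)$, contrary to (1). Hence $0<\lambda\le\varepsilon$.

Write $c=\theta\zeta$, where $\theta>0$ and $\zeta=e^\top A_*^{1/2}y_*$ for a unit vector $e$. Then $\zeta^2\le s$. The vector $(Y+c,A_*^{1/2}y_*)$ equals $Ty$ for a matrix $T$ with $T^\top T=A$. The Lagrange condition therefore gives
$$\mathbb E[w(Q)(Y+c)^2]=\mathbb E[w(Q)\zeta^2]=\lambda.\tag{B.6}$$

*Step 2: the untilted form is nearly optimal.* Let $F_0=\mathbb EK(Y^2+s)$, so that $F_0\le\gamma$. Put $k(t)=\exp(-t^2/\sqrt\lambda)$. Since $1\le k(t)+t^2/\sqrt\lambda$,
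$$K(Q)\le K(s)k(Y+c)+w(Q)(Y+c)^2/\sqrt\lambda.$$
By (4) and independence, replacing $k(Y+c)$ by $k(Y)$ does not decrease the expectation. Moreover,
$$K(s)k(Y)\le K(Y^2+s)+w(0)Y^2k(Y)\le K(Y^2+s)+w(0)\sqrt\lambda.$$
With (B.6), this yields $\gamma\le F_0+\{w(0)+1\}\sqrt\lambda$. Hence
$$F_0=\gamma-o(1).\tag{B.7}$$

*Step 3: stretching in two directions.* Let $\bar K(t)=\mathbb EK(s+t)$. This function is convex and $w(0)$-Lipschitz, with $\bar K(0)\ge\gamma_0$ and $\bar K(1)=0$. Put $R=2w(0)(b+1)^2/\gamma_0$. The difference $\bar K(Y^2/R)-\bar K(Y^2)$ is non-negative, and for $|Y|\le b+1$ it is at least
$$\gamma_0\min(Y^2,1)-\frac{w(0)Y^2}{R}\ge\frac{\gamma_0Y^2}{2(b+1)^2}.$$
The form $Y^2/R+s$ has determinant $\det(A)/R$, so the expectation of this difference is $o(1)$ by (B.5) and (B.7). Since $\mathbb P(|Y|<1)\ge F_0$, we conclude that, for each fixed $\eta>0$,
$$\mathbb E[Y^2;|Y|\le b+1]=o(1),\qquad\mathbb P(Y^2\le\eta)\ge\gamma_0-o(1).\tag{B.8}$$

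Similarly, the form $Y^2+s-\zeta^2/2$ has determinant $\det(A)/2$. So the non-negative variable $K(Y^2+s-\zeta^2/2)-K(Y^2+s)$ has expectation $o(1)$. Fix $\eta\in(0,1/4)$. On the event $\{s<1,\ \zeta^2>4\eta,\ Y^2\le\eta\}$, convexity shows that this variable is at least
$$K(1-\eta)-K(1+\eta)=K(1-\eta)>0.$$
By independence and (B.8), $\mathbb P(s<1,\ \zeta^2>4\eta)=o(1)$. As $\zeta^2\le s$ and $\eta$ is arbitrary,
$$\mathbb E[\zeta^2;s<1]=o(1).\tag{B.9}$$

*Step 4: the quantity $v$ is $O(\lambda)$.* By (B.8), Lemma 5 eventually applies, with $v=o(1)$. Put $h=\min\{c^2,w(s)\}$. Since $\mathbb ED(s,c)=F_0-\gamma\le0$,
$$\kappa_1\mathbb E[w(s)h]\le C_1v\,\mathbb Eh.\tag{B.10}$$
In particular $\mathbb E[w(s)h]=o(1)$, and so $\mathbb P(w(s)\ge\gamma_0/2,\ |c|>\delta)=o(1)$. On the other hand, $\mathbb EK(s)\ge\gamma_0$ and $K\le\min(w,1)$ imply $\mathbb P(w(s)\ge\gamma_0/2)\ge\gamma_0/2$. The event
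$$\mathcal E=\{w(s)\ge\gamma_0/2,\ |c|\le\delta\}$$
therefore eventually has probability at least $\gamma_0/4$.

On $\mathcal E\cap\{|Y|\le\delta\}$ we have $w(Q)\ge w(s)-4M\delta^2\ge\gamma_0/4$. By symmetry, $\mathbb E[(Y+t)^2;|Y|\le\delta]\ge v$ for every real $t$. Thus (B.6) gives $\lambda\ge(\gamma_0/4)^2v$. Substituting this into (B.10), we obtain a constant $C_2$ such that
$$\mathbb E[\{w(s)-C_2\lambda\}h]\le0.\tag{B.11}$$

*Step 5: the gain exceeds the loss.* Fix $L>\max(2C_2,4C_2^2)$. By (B.6) and $w(Q)\le w(s)$,
$$\lambda\le\mathbb E[w(s)\zeta^2;\ w(s)>L\lambda]+L\lambda\,\mathbb E[\zeta^2;s<1].$$
By (B.9), the first term on the right is eventually at least $\lambda/2$. On the event $\{w(s)>L\lambda\}$ we have $\zeta^2\le s<1$, and hence
$$h\ge\zeta^2\min(\theta^2,L\lambda),\qquad w(s)-C_2\lambda\ge w(s)/2.$$
This event therefore contributes at least $(\lambda/4)\min(\theta^2,L\lambda)$ to the expectation in (B.11).

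The integrand in (B.11) can be negative only where $0<w(s)<C_2\lambda$. There $s<1$, the integrand is at least $-C_2\lambda h$, and $h\le\min(\theta^2\zeta^2,C_2\lambda)$. Dividing by $\lambda>0$, we arrive at
$$\tfrac14\min(\theta^2,L\lambda)\le\min\{C_2\theta^2\,\mathbb E[\zeta^2;s<1],\ C_2^2\lambda\}.$$
The right-hand side is smaller than $L\lambda/4$ by the choice of $L$. Since $\theta>0$, it is also eventually smaller than $\theta^2/4$ by (B.9). This contradiction proves the theorem. ∎

## References

[1] J.-F. Cardoso, Source separation using higher order moments, in: Proc. ICASSP, 1989, pp. 2109–2112.

[2] E. A. Cator, H. P. Lopuhaä, Central limit theorem and influence function for the MCD estimators at general multivariate distributions, Bernoulli 18 (2012) 520–551.

[3] C. Croux, P. J. Rousseeuw, O. Hössjer, Generalized S-estimators, J. Amer. Statist. Assoc. 89 (1994) 1271–1281.

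[4] P. L. Davies, Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices, Ann. Statist. 15 (1987) 1269–1292.

[5] L. Dümbgen, M. Pauly, T. Schweizer, M-functionals of multivariate scatter, Stat. Surv. 9 (2015) 32–105.

[6] L. Heinonen, J. Virta, A method for sparse and robust independent component analysis, J. Multivariate Anal. 213 (2026) 105587; arXiv:2502.04046.

[7] J. L. Hodges, E. L. Lehmann, Matching in paired comparisons, Ann. Math. Statist. 25 (1954) 787–791.

[8] O. Hössjer, C. Croux, P. J. Rousseeuw, Asymptotics of generalized S-estimators, J. Multivariate Anal. 51 (1994) 148–177.

[9] K. Nordhausen, D. E. Tyler, A cautionary note on robust covariance plug-in methods, Biometrika 102 (2015) 573–588.

[10] H. Oja, S. Sirkiä, J. Eriksson, Scatter matrices and independent component analysis, Austrian J. Statist. 35 (2006) 175–189.

[11] E. Roelant, S. Van Aelst, C. Croux, Multivariate generalized S-estimators, J. Multivariate Anal. 100 (2009) 876–887.

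[12] P. J. Rousseeuw, Multivariate estimation with high breakdown point, in: Mathematical Statistics and Applications, Vol. B, Reidel, Dordrecht, 1985, pp. 283–297.

[13] S. Sirkiä, S. Taskinen, H. Oja, Symmetrised M-estimators of multivariate scatter, J. Multivariate Anal. 98 (2007) 1611–1629.

[14] K. S. Tatsuoka, D. E. Tyler, On the uniqueness of S-functionals and M-functionals under nonelliptical distributions, Ann. Statist. 28 (2000) 1219–1243.

[15] D. E. Tyler, F. Critchley, L. Dümbgen, H. Oja, Invariant co-ordinate selection, J. R. Stat. Soc. Ser. B 71 (2009) 549–592.
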